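# Chain Length Governs the Distribution-Free Regret of Budgeted Bandits with Multiple Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distribution-free regret of budgeted bandits in which each round pulls a set of arms from an arbitrary family $\mathcal A$ of at least two sets. There are $K$ independent arms with rewards and costs in $[0,1]$, and mean costs may be arbitrarily small. The budget $B$ is known and exceeds a fixed polynomial in $K$ (and in $\ln(1/\delta)$ for bounds with confidence $1-\delta$). Regret is measured in units of $1+\varrho^*$, where $\varrho^*$ is the best reward-to-cost ratio.

We show that the minimax regret is governed by the *chain length* $d$ of $\mathcal A$, the largest number of its sets that can be listed so that each contains a new arm. For every family and every $\delta\le\min\{1/d,1/16\}$, the minimax pseudo-regret at confidence $1-\delta$ is $\Theta(\sqrt{dB\ln(1/\delta)})$, with universal constants. The minimax expected regret lies between $\Omega(\sqrt{dB})$ and $O(\sqrt{dB\ln d})$. When any $L<K$ arms may be pulled together, it is $\Theta(\sqrt{(K-L+1)B})$, and a policy with polynomial time per round attains it. For these budgets, this answers the distribution-free question of Xia, Qin, Ma, Yu and Liu.

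## 1 Introduction

In a budgeted multi-armed bandit, every pull yields a reward and incurs a cost, and play ends when the budget is spent [Tran-Thanh *et al.*, 2012; Ding *et al.*, 2013]. [Xia *et al.*, 2016] introduced the version with multiple plays (MP-BMAB), where each round pulls $L$ of the $K$ arms, as when an advertiser selects keywords. They proved a logarithmic regret bound that depends on the gaps and on the smallest mean cost, and they left the distribution-free upper and lower bounds open.

Several works bear on this question. For single plays, [Badanidiyuru *et al.*, 2013] determine the worst-case regret up to logarithmic factors. For matroid constraints and a time horizon $n$, [Sankararaman and Slivkins, 2018] obtain regret $\tilde O(\sqrt K(\mathrm{OPT}/\sqrt B+\sqrt{n+\mathrm{OPT}}))$, in a model that also allows several resources and dependent arms. A reduction covering semi-bandits appears in [Sankararaman and Slivkins, 2021]. [Zhou and Tomlin, 2018] treat multiple plays with costs bounded away from zero, and [Luedtke *et al.*, 2019] treat a per-round budget. Without a budget, [Wagenmaker *et al.*, 2021] bound semi-bandit regret from above by a Gaussian width of the action set. To our knowledge, no earlier result gives matching budgeted bounds for each individual action family.

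We allow any family $\mathcal A$ of feasible sets, called *super arms*. A sequence of super arms is *legal* if each contains an arm that lies in none of its predecessors. The *chain length* $d$ is the maximum length of a legal sequence. It is also known as the Grundy covering number [Brešar *et al.*, 2014], and it governs weighted sparsification of set systems [Brakensiek and Guruswami, 2025]. It can be much smaller than $K$. Our contributions fall into three parts.

*Policy Design:* A short calibration finds the scale of all costs without any lower bound on them. We follow it with one of two policies. *Ratio Elimination with Design* (RED) adapts to the chain length; we make no claim about its running time. *Target Ratio Index* (TRI) needs one linear optimization over $\mathcal A$ per round.

*Theoretical Analysis:* Assume independent arms and a known, polynomially large budget, and divide regret by $1+\varrho^*$. For $\delta\le\min\{1/d,1/16\}$, the minimax pseudo-regret at confidence $1-\delta$ is $\Theta(\sqrt{dB\ln(1/\delta)})$ on every family. In expectation, our bounds match within $\sqrt{\ln d}$. The difficulty is that there can be exponentially many super arms, on many cost scales, and an arm cannot be sampled by itself. The main step (Lemma 3) shows that all ratios can still be estimated together at a leading price of $d\ln d$, whatever $K$ and the cost scales are.

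*Special Cases:* For MP-BMABs and matroid bases, TRI removes the remaining logarithm. Under the same assumptions, the minimax expected regret is $\Theta(\sqrt{(K-L+1)B})$.

## 2 The Problem

Let $\mathcal A$ be a family of at least two nonempty subsets of $[K]$ whose union is $[K]$. Let $L$ and $L_0$ be the largest and smallest sizes of its members. Then $2\le d\le K-L_0+1$. For a vector $x$, write $x(I)=\sum_{i\in I}x_i$.

Each pull of arm $i$ draws a reward and a cost from an unknown law on $[0,1]^2$, with means $\mu_i^r$ and $\mu_i^c>0$. Draws are independent across arms and rounds. The reward and cost of one arm may be dependent. At round $t$ the player pulls $I_t\in\mathcal A$ and observes the reward and cost of each of its arms. Let $\tau$ be the first round at which the total cost exceeds $B$. The player keeps the rewards of the rounds before $\tau$. Policies may depend on $\mathcal A$ and $B$.

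As in [Xia *et al.*, 2016], Regret is $R^*$ minus the player's expected reward, where $R^*$ is the best expected reward attainable with known laws. Define
$$\varrho(I)=\frac{\mu^r(I)}{\mu^c(I)},\qquad \varrho^*=\varrho(I_*)=\max_{I\in\mathcal A}\varrho(I),\qquad \Delta(I)=\varrho^*\mu^c(I)-\mu^r(I).$$
The *pseudo-regret* and the *nominal spending* are
$$G=\sum_{t\le\tau}\Delta(I_t),\qquad T=\sum_{t\le\tau}\mu^c(I_t).$$

**Lemma 1** *Every policy satisfies $|\mathrm{Regret}-\mathbb EG|\le(1+\varrho^*)L$. Moreover, $\mathbb P\{T>z\}\le e^{B+L-z/2}$ for all $z$, and $\mathbb P\{T\le B/2\}\le e^{-B/6}$.*

The proof is in Appendix A. We study the two minimax values
$$\mathfrak M=\inf_{\text{policy}}\ \sup_{\text{laws}}\frac{\mathrm{Regret}}{1+\varrho^*},$$
$$\mathfrak M_\delta=\inf\big\{x:\text{ some policy has }\mathbb P\{G>(1+\varrho^*)x\}\le\delta\text{ for all laws}\big\}.$$
Theorem 7 shows that the factor $1+\varrho^*$ is necessary when $\varrho^*\ge1$.

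Throughout, $0<\delta\le1/16$ and $B\ge2K^2\ln(1/\delta)$. For statements about expected regret we take $\delta=1/16$. The letters $c,C$ denote positive universal constants, which may change from line to line.

## 3 Pulling Policy

### 3.1 Calibration

We first learn a weight $w_i$ that bounds the means, and hence the variances, of arm $i$. Some arms are too cheap for their means to be estimated, so $w$ is only required to be accurate on super arms. We use the stopping rule of [Dagum *et al.*, 2000].

Put $h=\lceil12\ln(4KB/\delta)\rceil$, and let $N_i$ be the current number of pulls of arm $i$. Let $\tau_i^c$ and $\tau_i^r$ be the numbers of pulls after which its cumulative cost and reward, respectively, first reach $h$. Call $i$ *saturated* once $N_i\ge\tau^c_i$. Set $z_i=h/\tau_i^c$ if $i$ is saturated, and $z_i=0$ otherwise.

> **Algorithm 1: Calibration**
> 1. For $i=1,\dots,K$: while $i$ is unsaturated and $N_i\min_{I\ni i}z(I)<hL$, pull a super arm attaining this minimum.
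> 2. Set $w_i^c=2h/\min\{N_i,\tau_i^c\}$ and $w_i^r=2h/\min\{N_i,\tau_i^c,\tau_i^r\}$.
> 3. Return $\theta=\max_{I\in\mathcal A} w^r(I)/w^c(I)$ and $w=w^c+w^r/\theta$.

**Lemma 2** *With probability at least $1-\delta/B$, calibration has nominal spending at most $6KLh$, it returns $1\le\theta\le1+4\varrho^*$, and after all rewards are divided by $\theta$,*
$$\mu_i^r,\ \mu_i^c\le w_i\le4,\qquad w(I)\le16\mu^c(I),\qquad \varrho^*\le8\tag{1}$$
*for all $i\in[K]$ and $I\in\mathcal A$.*

The proof is in Appendix B. Both policies below use only fresh samples, with rewards divided by $\theta$.

### 3.2 Ratio Elimination with Design

Let $u^I=\mathbf 1_I/w(I)$. This vector counts the observations bought by spending one unit of weight on $I$.

**Lemma 3** *Let $w\in(0,\infty)^K$ and $\emptyset\ne\mathcal S\subseteq\mathcal A$. There is a distribution $p$ on at most $K+1$ members of $\mathcal S$ such that $x=\sum_Ip_Iu^I$ satisfies*
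$$u^I_i\le2d\,x_i\quad\text{for all }I\in\mathcal S,\ i\in[K],\tag{2}$$
$$\mathbb E\max_{I\in\mathcal S}\sum_{i\in I}u^I_i\,g_i\sqrt{w_i/x_i}\ \le\ C\sqrt{d\ln d},\tag{3}$$
*where the $g_i$ are independent standard Gaussians.*

Designs of small Gaussian width were used by [Katz-Samuels *et al.*, 2020; Wagenmaker *et al.*, 2021]. The new point is the bound by chain length, uniformly over $w$. To prove it, we take about $2d$ independent copies of the maximization and assign each arm to at most one copy. Chain length makes the class of possible assignments small.

The proof, in Appendix C, draws on three earlier ideas. Unions of independent samples are used in [Brakensiek and Guruswami, 2025]. The assignment is a Poisson race, as in [Li and El Gamal, 2018]. The counting is a contraction argument in the spirit of [Karger, 1993; Brakensiek *et al.*, 2026].

Let $\bar k=\lceil\log_2(64B)\rceil$. For a sufficiently large universal constant $C_1$, put
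$$\ell_k=\ln(d/\delta)+\bar k-k+1,\qquad \alpha_k=C_1\Big(\sqrt{d\ell_k/2^k}+K^2\ell_k/2^k\Big).$$

> **Algorithm 2: RED**
> 1. Run Algorithm 1 and set $\mathcal A_1=\mathcal A$.
> 2. For $k=1,\dots,\bar k$:
>    - Take $p$ from Lemma 3 for $\mathcal A_k$, and pull each $I$ exactly $\lceil2^kp_I/w(I)\rceil$ times.
>    - From this phase's empirical means $\hat r_i,\hat c_i$, compute $\hat\varrho(I)=\hat r(I)/\max\{\hat c(I),w(I)/16\}$.
>    - Keep in $\mathcal A_{k+1}$ those $I\in\mathcal A_k$ with $\hat\varrho(I)\ge\max_{J\in\mathcal A_k}\hat\varrho(J)-2\alpha_k$.
> 3. Pull any surviving super arm until the budget is spent.

### 3.3 Target Ratio Index

The second policy maximizes an optimistic estimate of $\mu^r(I)-\lambda_t\mu^c(I)$ for a moving target $\lambda_t$. This objective is linear, so the bonuses of arms shared with $I_*$ cancel. The target follows a stochastic approximation step, as in [Neely, 2021], with an added upward drift. As in MOSS [Audibert and Bubeck, 2009], the bonus controls underestimation in expectation.

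Put
$$m=K-L_0+1,\qquad \epsilon=\sqrt{m/B},\qquad \beta(s)=\epsilon^{-1/2}s^{-3/4},\qquad \psi(V)=\beta(V/m).$$
After $n$ fresh pulls of arm $i$, let $\bar r_i(n),\bar c_i(n)$ be its empirical means clipped to $[0,w_i]$, and let $b_i(n)=9w_i\min\{1,\beta(w_in)\}$. For $n=0$, the means are $0$ and the bonus is $9w_i$. The universal constant $A$ is fixed in Appendix D.

> **Algorithm 3: TRI**
> 1. Run Algorithm 1 with $\delta=1/16$. Set $\lambda_1=8$ and $V_0=K^2$.
> 2. For $t=1,2,\dots$:
>    - Pull $I_t\in\arg\max_{I\in\mathcal A}\sum_{i\in I}(\bar r_i-\lambda_t\bar c_i+b_i)$. Let $r_t,c_t$ be its total reward and cost.
>    - Set $v_t=w(I_t)/16$ and $V_t=V_{t-1}+v_t$.
>    - Set $\lambda_{t+1}=\min\{8,\ \lambda_t+(r_t-\lambda_tc_t)/V_t+A(\psi(V_{t-1})-\psi(V_t))\}$.

## 4 Theoretical Analysis

Our main result is the following.

**Theorem 4** *There are universal constants $c,C,C_0$ such that the following hold for every family $\mathcal A$ in the model of Section 2.*

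*(a) If $\delta\le1/16$ and $B\ge C_0K^5\ln^2(1/\delta)$, then*
$$c\sqrt{dB\ln(1/\delta)}\le\mathfrak M_\delta\le C\sqrt{dB\ln(d/\delta)}.$$
*In particular, $\mathfrak M_\delta=\Theta(\sqrt{dB\ln(1/\delta)})$ if also $\delta\le1/d$.*

*(b) If $B\ge C_0K^5$, then*
$$c\sqrt{dB}\le\mathfrak M\le C\sqrt{\min\{d\ln d,\ K-L_0+1\}\,B}.$$

It follows from three statements that need only the standing assumption $B\ge2K^2\ln(1/\delta)$.

**Theorem 5** *With probability at least $1-\delta$, RED satisfies*
$$G\le C(1+\varrho^*)\Big(\sqrt{dB\ln(d/\delta)}+K^2\ln B\,\ln(B/\delta)\Big).$$
*The same expression bounds $\mathbb EG$.*

**Theorem 6** *TRI satisfies $\mathbb EG\le C(1+\varrho^*)\big(\sqrt{(K-L_0+1)B}+K^2\ln B\big)$.*

**Theorem 7** *For every policy and every $\rho\ge1$, there are laws with deterministic rewards, Bernoulli costs and $\varrho^*\in[\rho,2\rho]$ such that*
$$\mathbb P\Big\{G>\frac{\rho}{100}\sqrt{(d-1)B\ln(1/\delta)}\Big\}>\delta.$$

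*Proof of Theorem 4.* Write $\ell=\ln(1/\delta)$. If $B\ge K^5\ell^2$, then
$$K^2\ln B\,\ln(B/\delta)\le CB^{2/5}\ell^{1/5}\ln^2B\le C\sqrt{B\ell}.$$
Theorems 5 and 7 now give (a). For (b), use all three theorems with $\delta=1/16$, together with Lemma 1. Since $G\ge0$, Theorem 7 also bounds $\mathbb EG$ from below. The term $L$ in Lemma 1 is absorbed when $C_0$ is large. $\square$

We prove Theorem 5 here. Theorems 6 and 7 are proved in Appendices D and E.

*Proof of Theorem 5.*

∘ *Step 1: Remove the stopping time.* Imagine that the policy continues after the budget is spent. Let $G'$ be the sum of the rescaled gaps over those rounds after calibration whose cumulative nominal spending, counted from the end of calibration and including the round itself, is at most $4B$. If calibration succeeds and $T\le4B$, then in the original units
$$G\le6KLh\,\varrho^*+(1+4\varrho^*)G'.\tag{4}$$
Lemma 1 gives $\mathbb P\{T>4B+z\}\le e^{-(B+z)/2}$ for $z\ge0$. So the exceptional event has probability at most $\delta/B+e^{-B/2}\le\delta/2$. Since $G\le\varrho^*T$, it contributes at most $C\varrho^*$ to $\mathbb EG$.

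This step applies to TRI as well. From now on we condition on a successful calibration and use rescaled rewards, so (1) holds.

∘ *Step 2: Estimate all ratios at once.* Condition on the past at the start of phase $k$. Write $n=2^k$, and let $x$ be the design vector of this phase. Each arm $i$ of a surviving super arm is pulled at least $nx_i$ times. Let $\zeta_i$ be the error of its empirical mean cost, and put
$$Z^c=\max_{I\in\mathcal A_k}\Big|\sum_{i\in I}u_i^I\zeta_i\Big|.$$
Define $Z^r$ likewise for rewards. By Bernstein's inequality,
$$\mathbb P\Big\{|\zeta_i|>\sqrt{2w_iy/(nx_i)}+y/(nx_i)\Big\}\le2e^{-y}\qquad(y>0).$$
Let $g_i,g_i'$ be independent standard Gaussians and $E_i=1+(g_i^2+g_i'^2)/2$. Then $\mathbb P\{E_i>y\}=\min\{1,e^{1-y}\}$. We can therefore couple, independently over $i$, so that
$$|\zeta_i|\le(\sqrt2+|g_i|+|g_i'|)\sqrt{w_i/(nx_i)}+E_i/(nx_i).$$

We use three standard facts about $L_q$ norms of sums in a normed space [Ledoux and Talagrand, 1991, Chapters 4 and 6]:

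- Multiplying independent centered summands by random signs loses at most a factor of two.
- Enlarging the absolute values of the scalar coefficients in a random-sign sum does not decrease its norm.
- Replacing the signs by Gaussians loses at most a constant factor.

Together with (2), they give, for $q\ge1$,
$$\|Z^c\|_q\le\frac C{\sqrt n}\Big\|\max_{I\in\mathcal A_k}\Big|\sum_{i\in I}u_i^Ig_i\sqrt{w_i/x_i}\Big|\Big\|_q+\frac{Cd}n\sum_i\|E_i\|_q.$$
Each Gaussian sum has variance at most $2d\sum_iu_i^Iw_i=2d$. Gaussian concentration and (3) yield
$$\|Z^c\|_q\le C\Big(\sqrt{d(\ln d+q)/n}+K^2q/n\Big),$$
and the same holds for $Z^r$.

By (1), $|\hat\varrho(I)-\varrho(I)|\le16(Z^r+8Z^c)$ for all $I\in\mathcal A_k$. Apply Markov's inequality with $q=\ell_k\ge\ln d$. For large $C_1$, all these errors are at most $\alpha_k$, except with probability $e^{-\ell_k}$. In the exceptional case we say that phase $k$ *fails*.

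∘ *Step 3: Sum over the phases.* Set $\alpha_0=2$. If no phase before $k$ fails, then $I_*\in\mathcal A_k$, and every $I\in\mathcal A_k$ has $\varrho^*-\varrho(I)\le\min\{8,4\alpha_{k-1}\}$. The nominal spending of phase $k$ lies between $2^k/16$ and $2^k+8K^2$. In particular, rounds after phase $\bar k$ do not enter $G'$.

With probability at least $1-\sum_ke^{-\ell_k}\ge1-\delta/2$, no phase fails. In that case
$$G'\le\sum_{k\le\bar k}\big(4\cdot2^k\alpha_{k-1}+64K^2\big)\le C\Big(\sqrt{dB\ln(d/\delta)}+K^2\ln B\ln(B/\delta)\Big).\tag{5}$$
Combined with (4), this proves the high-probability bound.

If phase $k$ is the first to fail, the later rounds add at most $16B\alpha_{k-1}$ to $G'$. This event has probability at most $e^{-\ell_k}\le2^k/(64B)$. Its expected contribution, summed over $k$, is again bounded by (5). $\square$

## 5 Special Cases

### 5.1 MP-BMABs and Matroids

**Corollary 8** *Let $\mathcal A$ consist of all $L$-subsets of $[K]$, or more generally of the bases of a loopless matroid of rank $L$, where $1\le L<K$. If $B\ge C_0K^5$, then*
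$$\mathfrak M=\Theta\big(\sqrt{(K-L+1)B}\big),$$
*and TRI attains this rate.*

*Proof.* Start with any basis. Each of the other $K-L$ arms can be exchanged into it, which gives a legal sequence of length $K-L+1$. Hence $d=K-L+1$, and Theorems 4 and 6 apply. $\square$

Thus the rate does not depend on $L$ while $L\le K/2$, and it decreases as $L$ approaches $K$. For an MP-BMAB, each round of TRI is a sort. Calibration also makes one call to the fractional programming oracle of [Xia *et al.*, 2016].

Theorem 4(b) is tight whenever $d$ is comparable to $K-L_0+1$. Consider the perfect matchings of the complete bipartite graph with $n\ge2$ vertices on each side. The identity followed by all transpositions is a legal sequence, so $\mathfrak M=\Theta(n\sqrt B)$ for $B\ge C_0K^5$.

### 5.2 Families with Short Chains

**Example 9** *An advertiser chooses $q$ of $n$ keywords. Each keyword matches a nonempty set of search queries, and these sets may overlap. The arms are the $K$ queries, and a super arm is the union of the chosen sets. Each later term of a legal sequence needs a new keyword, so $d\le n-q+1$. For $B\ge C_0K^5$, RED has regret $O((1+\varrho^*)\sqrt{nB\ln n})$, although $K$ may be exponential in $n$.*

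**Example 10** *Let the arms be the edges of a connected graph on $n\ge3$ vertices, and let the super arms be its nonempty cuts. A legal sequence is linearly independent over $\mathbb F_2$, so $d\le n-1$. The fundamental cuts of a spanning tree give equality. In Theorem 4, the relevant dimension is therefore $n-1$, even when there are $\binom n2$ arms.*

## 6 Conclusion and Future Work

For independent arms and known, polynomially large budgets, chain length determines the high-confidence minimax pseudo-regret of every family up to universal constants. It determines the expected regret within $\sqrt{\ln d}$ in general, and up to constants for MP-BMABs.

Three questions remain. (1) Is $\mathfrak M=O(\sqrt{dB})$ for every family? (2) What is the rate below our budget threshold, which we did not optimize? (3) Our lower bound uses mean costs on widely separated scales. What replaces $d$ when all mean costs must be comparable?

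## References

[Audibert and Bubeck, 2009] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[Badanidiyuru *et al.*, 2013] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *FOCS*, 2013.

[Brakensiek and Guruswami, 2025] J. Brakensiek and V. Guruswami. Redundancy is all you need. In *STOC*, 2025. arXiv:2411.03451.

[Brakensiek *et al.*, 2026] J. Brakensiek, V. Guruswami, and A. Putterman. Multiplicative error set system sparsification: A simpler proof via chain length contraction. Preprint, 2026.

[Brešar *et al.*, 2014] B. Brešar, T. Gologranc, M. Milanič, D. F. Rall, and R. Rizzi. Dominating sequences in graphs. *Discrete Mathematics*, 336, 2014.

[Dagum *et al.*, 2000] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29(5), 2000.

[Ding *et al.*, 2013] W. Ding, T. Qin, X.-D. Zhang, and T.-Y. Liu. Multi-armed bandit with budget constraint and variable costs. In *AAAI*, 2013.

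[Gerchinovitz and Lattimore, 2016] S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *NIPS*, 2016.

[Hall and Heyde, 1980] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[Karger, 1993] D. R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *SODA*, 1993.

[Katz-Samuels *et al.*, 2020] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. In *NeurIPS*, 2020.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Li and El Gamal, 2018] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

[Luedtke *et al.*, 2019] A. Luedtke, E. Kaufmann, and A. Chambaz. Asymptotically optimal algorithms for budgeted multiple play bandits. *Machine Learning*, 108, 2019.

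[Neely, 2021] M. J. Neely. Fast learning for renewal optimization in online task scheduling. *Journal of Machine Learning Research*, 22, 2021.

[Sankararaman and Slivkins, 2018] K. A. Sankararaman and A. Slivkins. Combinatorial semi-bandits with knapsacks. In *AISTATS*, 2018.

[Sankararaman and Slivkins, 2021] K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. In *NeurIPS*, 2021.

[Tran-Thanh *et al.*, 2012] L. Tran-Thanh, A. Chapman, A. Rogers, and N. R. Jennings. Knapsack based optimal policies for budget-limited multi-armed bandits. In *AAAI*, 2012.

[Wagenmaker *et al.*, 2021] A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. In *AISTATS*, 2021.

[Xia *et al.*, 2016] Y. Xia, T. Qin, W. Ma, N. Yu, and T.-Y. Liu. Budgeted multi-armed bandits with multiple plays. In *IJCAI*, 2016.

[Zhou and Tomlin, 2018] D. P. Zhou and C. J. Tomlin. Budget-constrained multi-armed bandits with multiple plays. In *AAAI*, 2018.

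# Appendix

## A Proof of Lemma 1

If $X\in[0,1]$ has mean $\mu$, convexity gives $\mathbb Ee^{-X}\le e^{-\mu/2}$ and $\mathbb E2^X\le e^\mu$. Let $Q_t$ and $T_t$ be the actual and nominal spending through round $t$. By independence of the arms, $e^{T_t/2-Q_t}$ and $2^{Q_t}e^{-T_t}$ are nonnegative supermartingales. Since $B<Q_\tau\le B+L$, optional stopping and Markov's inequality give both tail bounds.

In particular $\mathbb E\tau<\infty$. Wald's identity gives $\mathbb ET=\mathbb EQ_\tau\in[B,B+L]$, and the expected reward through round $\tau$ is $\varrho^*\mathbb ET-\mathbb EG$. The discarded last reward is at most $L$. So the expected reward of any policy lies between
$$\varrho^*B-L-\mathbb EG\quad\text{and}\quad\varrho^*(B+L)-\mathbb EG.$$
Always pulling $I_*$ has $G=0$. Hence $\varrho^*B-L\le R^*\le\varrho^*(B+L)$, and subtraction proves the claim. $\square$

## B Proof of Lemma 2

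Generate the calibration outcomes from sample streams separate from those used later.

For an i.i.d. stream in $[0,1]$ with mean $\mu>0$, let $\sigma$ be the first time its sum reaches $h$. Chernoff bounds at times $\lfloor h/(2\mu)\rfloor$ and $\lfloor2h/\mu\rfloor$ show that
$$h/(2\mu)\le\sigma\le2h/\mu\tag{6}$$
except with probability $2e^{-h/12}$. If $\mu=0$, then $\sigma=\infty$. With probability at least $1-\delta/B$, (6) holds for every reward and cost stream of positive mean. We work on this event.

*Spending.* The pulls of an arm up to its saturation have nominal cost at most $2h$. A saturated arm has $z_i/2\le\mu_i^c\le2z_i$ and $z_i\le1$.

Suppose the loop for arm $i$ makes $n\ge1$ pulls. The minimum in its test never decreases; call its value at the last pull $a$. Then $(n-1)a<hL$ and $a\le L$. This loop therefore spends at most $2na\le2(h+1)L$ on saturated arms. The total is at most $2hK+2K(h+1)L\le6KLh$.

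*Weights.* By (6), $\mu_i^c\le w_i^c$ and $\mu_i^r\le w_i^r$. A saturated arm has $w_i^c=2z_i$. Once a loop test is false it stays false, so every unsaturated $i\in I$ has $w_i^c\le2z(I)/L$. Thus
$$w_i^c\le2,\qquad w^c(I)\le4z(I)\le8\mu^c(I).$$
Also $w_i^r=\max\{w_i^c,2h/\tau_i^r\}$, so $w_i^c\le w_i^r\le\min\{2,\ w_i^c+4\mu_i^r\}$. It follows that $\max\{1,\varrho^*/8\}\le\theta\le1+4\varrho^*$. Finally, $w(I)\le2w^c(I)$ by the definition of $\theta$. These inequalities give (1). $\square$

## C Proof of Lemma 3

We ignore arms outside $\bigcup\mathcal S$.

### C.1 The Design

Scan $\mathcal S$ in increasing order of $w(I)$, keeping each super arm that contains an arm not yet covered. The kept sequence is legal, so it has at most $d$ members. Let $p^0$ be uniform on them, and let $x^0=\sum_Ip_I^0u^I$. For each arm, a lightest super arm containing it is kept. Hence $x^0_i\ge u_i^I/d$ for all $i$ and $I\in\mathcal S$.

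Let $\mathcal X=\{(x^0+y)/2:\ y\in\operatorname{conv}\{u^I:I\in\mathcal S\}\}$. Every $x\in\mathcal X$ satisfies (2). The maximizer $I(x,g)$ in (3) is almost surely unique, because the coefficient vectors have distinct supports. By dominated convergence,
$$x\mapsto\tfrac12\big(x^0+\mathbb Eu^{I(x,g)}\big)$$
is a continuous map of $\mathcal X$ into itself. Let $x$ be a fixed point, which exists by Brouwer's theorem. By Carathéodory's theorem, it is a mixture of at most $K+1$ vectors $u^I$.

Let $F$ be the left side of (3). Define a random super arm $J$ to be $I(x,g)$ with probability $1/2$, and an independent draw from $p^0$ otherwise. Then
$$\mathbb Eu^J=x,\qquad \sum_i\sqrt{w_i/x_i}\ \mathbb E[u_i^Jg_i]=F/2.\tag{7}$$
Put $\pi_i=w_ix_i$. This is a probability vector, since $\sum_iw_iu_i^I=1$ for every $I$.

### C.2 Assigning Arms to Independent Copies

Let $n$ be Poisson with mean $2d$. Take i.i.d. copies $(J_k,g^k)$ of $(J,g)$ and independent uniform variables $\Gamma_k\in[0,2d]$, for $k\le n$. Put $\omega_k=\Gamma_kw(J_k)$.

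Call $k$ *eligible* for arm $i$ if $i\in J_k$ and $\omega_kx_i\le1$. Let $\kappa(i)$ be the eligible index with the smallest $\omega_k$. If there is none, put $\kappa(i)=0$, and let $g^0=0$.

Fix $i$. For $0\le a\le1/x_i$, (2) gives $au_i^J\le2d$. So for any Borel set $E$, the expected number of eligible $k$ with $\omega_k\le a$ and $g_i^k\in E$ is exactly
$$a\,\mathbb E\big[u_i^J\,\mathbb I\{g_i\in E\}\big].$$
The eligible pairs $(\omega_k,g_i^k)$ thus form a Poisson process on $[0,1/x_i]\times\mathbb R$ whose intensity is a product measure of total mass one. Its second coordinates are independent of its first coordinates. Therefore
$$\mathbb E\,g_i^{\kappa(i)}=(1-e^{-1})\,\mathbb E[u_i^Jg_i]/x_i.$$

Let $\mathcal K_n$ be the set of all maps $\kappa$ that this rule can produce from arbitrary $J_1,\dots,J_n\in\mathcal S$ and distinct positive $\omega_1,\dots,\omega_n$. By (7),
$$(1-e^{-1})\frac F2=\mathbb E\sum_i\sqrt{\pi_i}\,g_i^{\kappa(i)}\le\mathbb E\max_{\kappa'\in\mathcal K_n}\sum_i\sqrt{\pi_i}\,g_i^{\kappa'(i)}.\tag{8}$$
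Given $n$, the class $\mathcal K_n$ is deterministic and $g^1,\dots,g^n$ are independent standard Gaussian vectors.

### C.3 Counting the Assignments

We claim that, on any set $S$ of $s\ge1$ arms, the number of restrictions of maps in $\mathcal K_n$ is at most
$$\big(2(n+1)(s+1)^2\big)^d.\tag{9}$$

Let $\mathcal V$ consist of all unions of sets $I\cap S$ with $I\in\mathcal S$, including the empty union. Given a chain $V_0\subsetneq\dots\subsetneq V_q$ in $\mathcal V$, choose $I_j\in\mathcal S$ whose trace on $S$ lies in $V_j$ but not in $V_{j-1}$. The sequence $I_1,\dots,I_q$ is legal, so $q\le d$.

Suppose $V'\subsetneq V$ are consecutive in a maximal chain, and take $i\in V\setminus V'$. Since $\mathcal V$ is closed under unions, $V'$ is its largest member inside $V\setminus\{i\}$. So $V$ and $i$ determine $V'$. Descending from $S$, we find at most $s^d$ maximal chains, and hence at most $(2s)^d$ chains of nonempty sets.

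Now order the copies by increasing $\omega_k$, and list those that cover a new point of $S$. There are at most $d$ of them, say $k_1,\dots,k_q$. The restriction of $\kappa$ to $S$ is determined by three things:

- the list $k_1,\dots,k_q$, which has at most $(n+1)^d$ possibilities;
- the chain of sets $S\cap(J_{k_1}\cup\dots\cup J_{k_j})$, which has at most $(2s)^d$;
- the threshold sets $\{i\in S:x_i\le1/\omega_{k_j}\}$, which together have at most $(s+1)^d$.

Indeed, a point first covered by $k_j$ is assigned to $k_j$ if it lies in the corresponding threshold set, and to $0$ otherwise. This proves (9).

### C.4 Chaining

Let $0<\eta\le1$. Suppose $M\ge2$ maps in $\mathcal K_n$ disagree pairwise on sets of $\pi$-measure greater than $\eta$. A sample of $\lceil2\ln M/\eta\rceil$ independent arms from $\pi$ separates all of them with positive probability. With $a=(\ln M)/d$, (9) gives
$$a\le\ln(2n+2)+2\ln(2d/\eta)+2\ln(a+1).$$
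Thus $\ln M\le Cd\ln(d(n+1)/\eta)$.

In the Gaussian process on the right of (8), the squared $L_2$ distance between two maps is at most twice the $\pi$-measure of their disagreement. Dudley's inequality bounds the expected maximum of a centered Gaussian process by $C\int_0^\infty\sqrt{\ln N(r)}\,dr$, where $N(r)$ is its $L_2$ covering number [Ledoux and Talagrand, 1991, Chapter 11]. Given $n$, this is at most $C\sqrt{d\ln(d(n+1))}$. Since $\mathbb En=2d$, Jensen's inequality and (8) give $F\le C\sqrt{d\ln d}$. $\square$

## D Proof of Theorem 6

By Step 1 of Section 4, it suffices to assume (1) and show $\mathbb EG'\le C(\sqrt{mB}+K^2)$. Since $c_t\le K\le V_t$, we have $\lambda_t\in[0,8]$. Also $V_t\le2V_{t-1}$, and
$$V\psi(V)=\sqrt m\,(BV)^{1/4}\ge K\qquad\text{for }V\ge V_0.\tag{10}$$

We use one elementary estimate twice. Let $s_k=s_02^k$, and let $Z_k\ge0$ satisfy $\|Z_k\|_4\le Cs_k^{-1/2}$. Then
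$$\mathbb E\sum_{k\ge0}(Z_k-\beta(s_k))_+\le C\epsilon.\tag{11}$$
When $s_k\le\epsilon^{-2}$, the expectation of the $k$th term is at most $\mathbb EZ_k^4/\beta(s_k)^3\le C\epsilon^{3/2}s_k^{1/4}$. Otherwise it is at most $Cs_k^{-1/2}$. Both geometric series sum to $O(\epsilon)$.

### D.1 Underestimation of $I_*$

Let $e_i(n)=|\bar r_i(n)-\mu_i^r|+8|\bar c_i(n)-\mu_i^c|$, so that $e_i(n)\le9w_i$. For every integer $N\ge1$,
$$\Big\|\max_{N\le n<2N}e_i(n)\Big\|_4\le C\sqrt{w_i/N}.\tag{12}$$
This is immediate if $w_iN\le1$. Otherwise, note that clipping does not increase the error, and that a centered sum of $n$ samples has fourth moment at most $3(nw_i)^2+nw_i$. Doob's inequality then gives (12).

Let $D_i=\sup_{n\ge0}(e_i(n)-b_i(n))_+$. The terms with $b_i(n)=9w_i$ vanish, and $9\beta(2s)\ge\beta(s)$. Applying (11) and (12) with $s_k=w_i2^k$ gives $\mathbb ED_i\le C\epsilon w_i$. By (1), the variable
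$$D=\sum_{i\in I_*}D_i\Big/\mu^c(I_*)$$
has $\mathbb ED\le C\epsilon$.

Put $y_t=\varrho^*-\lambda_t$ and $o_t=\sum_{i\in I_t\setminus I_*}(e_i+b_i)$, evaluated at the counts before round $t$. Compare the indices of $I_t$ and $I_*$, and cancel their common arms. This gives
$$\mu^r(I_t)-\lambda_t\mu^c(I_t)\ge(y_t-D)\mu^c(I_*)-o_t.\tag{13}$$

### D.2 Overestimation and Noise

Let $\xi_t=r_t-\lambda_tc_t-(\mu^r(I_t)-\lambda_t\mu^c(I_t))$. We claim that there are a universal constant $A_0$ and a variable $Y\ge0$ with $\mathbb EY\le C\epsilon$ such that
$$\sum_{j=s+1}^t\frac{o_j-\xi_j}{V_j}\le A_0\psi(V_s)+Y\qquad\text{for all }0\le s\le t.\tag{14}$$
The argument works for any predictable $I_t$ and $\lambda_t\in[0,8]$, so its constants do not depend on $A$.

Let block $k$ consist of the rounds with $2^k\le V_j<2^{k+1}$, and put $W=32\cdot2^k$. Through this block, the pull counts $n_i$ satisfy $\sum_iw_in_i\le W$. The sum of $o_j$ over the block is at most
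$$\sum_{i\notin I_*}\ \sum_{0\le n<n_i}\big(e_i(n)+b_i(n)\big).$$
Fewer than $m$ arms appear in this sum. We split it into four parts.

1. The terms with $n=0$ total at most $18\min\{4m,W\}\le36\sqrt{mW}$.
2. The remaining bonuses total at most $9\sum_{i\notin I_*}\int_0^{w_in_i}\beta(s)\,ds\le36W\psi(W)$, by concavity.
3. The errors with $0<w_in\le W/m$ have a sum of $L_4$ norm at most $C\sqrt{mW}$, by (12) and the triangle inequality.
4. By Hölder's inequality, the other errors total at most
$$W^{3/4}\Big(\sum_{i\notin I_*}\ \sum_{n:\,w_in>W/m}w_i\big(e_i(n)/w_i\big)^4\Big)^{1/4}.$$
By (12), the double sum has expectation at most $Cm^2/W$. So this part also has $L_4$ norm at most $C\sqrt{mW}$.

For the noise, expose the arms of each round one at a time. Each centered increment has absolute value at most $9$ and conditional variance at most $65w_i$. Both $V_j$ and membership in block $k$ are predictable. Burkholder's inequality states that a martingale $M$ has
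$$\mathbb E\sup|M|^4\le C\big(\mathbb E\langle M\rangle^2+\mathbb E\sup|\text{increment}|^4\big),$$
where $\langle M\rangle$ is its total conditional variance [Hall and Heyde, 1980, Theorem 2.11]. Hence the largest absolute sum of $\xi_j/V_j$ over an interval inside block $k$ has $L_4$ norm at most $C2^{-k/2}$.

Altogether, any interval inside block $k$ contributes at most $C\psi(2^k)+Z_k$ to the left side of (14), where $Z_k\ge0$ and $\|Z_k\|_4\le C\sqrt{m/2^k}$. Put $Y=\sum_k(Z_k-\psi(2^k))_+$. Then (11), with $s_k=2^k/m$, gives $\mathbb EY\le C\epsilon$. Only blocks with $2^{k+1}>V_s$ occur in (14), and their values $\psi(2^k)$ sum to $O(\psi(V_s))$. This proves (14).

### D.3 The Target Stays High

Fix $A=A_0+8$. We claim that
$$y_{t+1}\le D+Y+A\psi(V_t)\qquad\text{for all }t\ge0.\tag{15}$$
Let $s\le t+1$ be the last index with $y_s\le D$. It exists because $y_1\le0$. If $s=t+1$, we are done. Otherwise $\lambda_{s+1},\dots,\lambda_{t+1}$ are all below $\varrho^*\le8$, so none of them was clipped. Hence
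$$y_{t+1}=y_s-\sum_{j=s}^t\frac{r_j-\lambda_jc_j}{V_j}-A\psi(V_{s-1})+A\psi(V_t).$$
By (10), round $s$ contributes at most $8K/V_s\le8\psi(V_s)$. By (13) and (14), the later rounds contribute at most $A_0\psi(V_s)+Y$. Since $\psi$ is decreasing, (15) follows.

### D.4 The Regret

Let $n$ be the number of rounds counted in $G'$. It is bounded for each fixed instance, and the event $\{t\le n\}$ is predictable. Therefore $\mathbb E\sum_{t\le n}\xi_t=0$. Also $V_n\le K^2+4B\le5B$.

The update rule gives
$$\Delta(I_t)\le y_t\mu^c(I_t)+V_t(y_{t+1}-y_t)+AV_t\big(\psi(V_{t-1})-\psi(V_t)\big)+\xi_t.$$
Sum by parts, using $y_1\ge-8$ and the fact that $V\psi(V)$ is increasing:
$$G'\le\sum_{t\le n}y_t\big(\mu^c(I_t)-v_t\big)+V_ny_{n+1}+8K^2+A\sum_{t\le n}v_t\psi(V_{t-1})+\sum_{t\le n}\xi_t.$$
By (1), $0\le\mu^c(I_t)-v_t\le15v_t$. Moreover,
$$\sum_{t\le n}v_t\psi(V_{t-1})\le2\int_0^{5B}\psi(V)\,dV\le C\sqrt{mB}.$$
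Substituting (15) and using (10) gives
$$\mathbb EG'\le CB\,\mathbb E(D+Y)+C\sqrt{mB}+8K^2\le C(\sqrt{mB}+K^2).\qquad\square$$

## E Proof of Theorem 7

We place exponentially separated weights along a legal sequence, as in the sparsification lower bound of [Brakensiek and Guruswami, 2025]. We then use a change of measure of the kind found in [Gerchinovitz and Lattimore, 2016].

Write
$$\ell=\ln(1/\delta),\qquad x=\frac{\sqrt{(d-1)B\ell}}{100},\qquad \varepsilon=\frac{32x}B\le\frac12,\qquad \gamma=\frac1{512K\rho}.$$
Take a legal sequence $J_1,\dots,J_d$, and choose $i_j\in J_j$ outside all its predecessors. Put $s_{i_j}=\gamma^{d+1-j}$, and $s_i=\gamma^{d+1}$ for every other arm. The set $J_j$ contains no $i_k$ with $k>j$. So all its arms other than $i_j$ have $s_i\le\gamma s_{i_j}$.

Arm $i$ has deterministic reward $\rho s_i$ and Bernoulli cost with mean $s_i/(1+\eta_i)$. We define $d$ instances:

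- In instance $1$, $\eta_{i_1}=\varepsilon$.
- In instance $j\ge2$, $\eta_{i_1}=\varepsilon$ and $\eta_{i_j}=2\varepsilon$.

All other $\eta_i$ are zero. Arm $i$ has ratio $\rho(1+\eta_i)$, so $\varrho^*\in[\rho,2\rho]$ in each instance.

In instance $j$, arm $i_j$ accounts for all but a fraction $2K\gamma\le1/256$ of $\mu^c(J_j)$. Hence $\varrho^*\ge\rho(1+\eta_{i_j})-\rho\varepsilon/128$. Every other arm has ratio at most $\rho(1+\eta_{i_j}-\varepsilon)$. Therefore, in instance $j$,
$$\Delta(I)\ge\rho\varepsilon\big(\mu^c(I\setminus\{i_j\})-\mu^c(I)/128\big)\qquad\text{for all }I\in\mathcal A.\tag{16}$$

Suppose that $\mathbb P_j\{G>\rho x\}\le\delta$ in every instance $j$. Let $T$ be the total nominal spending and $U_j$ the nominal spending on arm $i_j$, both computed with the means of instance $1$. By Lemma 1, with $\mathbb P_1$-probability at least $3/4$, we have both $G\le\rho x$ and $B/2\le T\le4B$. On this event, (16) gives
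$$\sum_{j\ge2}U_j\le T-U_1\le\frac x\varepsilon+\frac T{128}\le\frac B{16}.$$
At least half of the indices $j\ge2$ then satisfy $U_j\le y$, where $y=B/(8(d-1))$. So for some fixed $j\ge2$, the event
$$E=\{T\ge B/2,\ U_j\le y\}$$
has $\mathbb P_1(E)\ge3/8$.

Instances $1$ and $j$ differ only in the cost of arm $i_j$, which has a smaller mean in instance $j$. On $E$, (16) therefore shows that the pseudo-regret in instance $j$ is at least
$$\rho\varepsilon\,(T-U_j-T/128)\ge\rho\varepsilon B/4>\rho x.$$
Thus $\mathbb P_j(E)\le\delta$.

The event $E$ is determined by the first $\lfloor y/s_{i_j}\rfloor$ samples of arm $i_j$, the samples of the other arms, and the policy's randomization. Apply data processing and the bound $kl(p,q)\le(p-q)^2/(q(1-q))$ for Bernoulli divergences:
$$kl\big(\mathbb P_1(E),\mathbb P_j(E)\big)\le\frac y{s_{i_j}}\,kl\Big(s_{i_j},\frac{s_{i_j}}{1+2\varepsilon}\Big)\le8\varepsilon^2y=0.1024\,\ell.$$
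The left side is at least $\frac38\ell-\ln2\ge\ell/8$, because $\delta\le1/16$. This contradiction proves the theorem. $\square$
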